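# Sample, Truncate and Accelerate: A Sharp Error Bound for Orthogonalized Nyström Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier analysis on a large graph needs orthonormal approximate eigenvectors, which are often computed from a few sampled columns. For a rank-$r$ decomposition of an $N\times N$ positive semidefinite matrix from $s$ uniform columns, Chen et al. give an expected spectral error of $\zeta^{1/q}\lambda_{r+1}+(1+\zeta^{1/q})L^*N/\sqrt s$. Here $L^*$ is the largest diagonal entry and $\zeta^{1/q}>1$ comes from a randomized eigensolver. Ridge leverage score theory reduces the additive term to $O(L^*N\log s/s)$. We prove the bound
$$\lambda_{r+1}+(1+\ln r)\,L^*N/s,$$
with no assumption on coherence or eigengaps. We also show that no algorithm reading $s$ columns, even adaptively, can improve the rate or the leading constant as $r$ grows. With a block Krylov eigensolver, the additive term is unchanged and the coefficient of $\lambda_{r+1}$ is at most $\zeta^{1/q}$.

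## 1 Introduction

### 1.1 Background and Challenges

The graph Fourier transform expands a signal in an orthonormal eigenbasis, which is too expensive to compute exactly on a large graph. In their EasyDGL pipeline, Chen et al. [3] approximate $r$ basis vectors by combining the Nyström method with a randomized range finder. For oversampling $p\ge2$ and $q\ge1$ power iterations, their Theorem 1 states
$$\mathbb E\|L-\widetilde L\|\le \zeta^{1/q}\lambda_{r+1}+(1+\zeta^{1/q})\frac{N}{\sqrt s}L^*,\tag{1}$$
where $\|\cdot\|$ is the spectral norm, $\lambda_{r+1}$ is the best rank-$r$ error, $L^*=\max_iL_{ii}$, and
$$\zeta=1+\sqrt{\frac r{p-1}}+\frac{e\sqrt{r+p}}p\sqrt{s-r}.$$
The theorem is phrased for a Laplacian, but its argument uses only that $L$ is positive semidefinite (PSD). It raises three questions.

■ *Q1: how fast does the additive error decay at a given rank?*

Matrix concentration gives the rate $\log s/s$ [2, 15]. The logarithm pays for controlling the residual in every direction, although the output has only $r$ directions.

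■ *Q2: can truncation and an inexact eigensolver be used without enlarging this error?*

If the full Nyström approximation has error $\lambda_{r+1}+x$, the triangle inequality gives only $2\lambda_{r+1}+x$ after truncation. In (1), the eigensolver also multiplies the sampling error.

■ *Q3: could another choice of columns or another estimator do better?*

For additive error $\epsilon NL^*$, the lower bound in [2] is $\Omega(1/\epsilon)$ columns. It does not determine the dependence on $r$.

### 1.2 Approach Overview and Contributions

We track the residual only on the leading $r$-dimensional eigenspace of $L$. An exponential potential controls this compressed residual, and a deterministic inequality converts its norm into the error of the truncated output. The contributions are as follows.

**1) Sharp Error Bound (Theorem 1).** The expected error is at most $\lambda_{r+1}+(1+\ln r)L^*N/s$. Thus $s\ge\max\{r,(1+\ln r)/\epsilon\}$ columns give additive error $\epsilon NL^*$. We also prove an exponential tail bound.

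**2) Scalable Eigensolver (Theorem 2).** A block Krylov version has the same additive term. Neither term of its bound exceeds the corresponding term of (1).

**3) Matching Lower Bound (Theorem 3).** For $r\ln^2(r+1)\le s\le N/2$, the minimax excess error over all adaptive algorithms is $(\ln r+O(1))L^*/h$, where $h\approx s/N$ is defined in (2).

Our algorithm differs from the pseudocode of [3] in its eigensolver. Proposition 1 shows that a change is necessary.

## 2 Background and Problem Statement

### 2.1 Preliminaries

Let $L\ne0$ be a real PSD matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$, and put $\lambda_{N+1}=0$. Let $U_j$ hold $j$ leading orthonormal eigenvectors. Fix $1\le r\le s\le N$, sample a set $S$ of $s$ indices uniformly without replacement, and define
$$C=L_{:,S},\quad A=L_{S,S},\quad B=C(A^\dagger)^{1/2},\quad M=BB^\top,\quad W=B^\top B.$$
The Nyström approximation $M$ satisfies $0\preceq M\preceq L$. The sample size enters our bounds through
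$$h=\sum_{i=0}^{s-1}\frac1{N-i}\ \ge\ \frac sN.\tag{2}$$

### 2.2 Problem Formulation and Notations

**Definition 1 (Minimax Excess Error).** A *column algorithm* reads the diagonal and at most $s$ columns of $L$, possibly adaptively and at random, and returns a matrix $\widehat L$ of rank at most $r$. Set
$$\mathcal E(N,s,r)=\inf_{\text{algorithms}}\ \sup_{L\succeq0,\ L^*\le1}\big(\mathbb E\|L-\widehat L\|-\lambda_{r+1}\big).$$

Scalar functions act on symmetric matrices through their eigenvalues. We write $y_+=\max(y,0)$, and $G_{>\lambda}$ is the matrix $G$ with all eigenvalues at most $\lambda$ set to zero. Arithmetic is exact.

Our upper bounds hold for every PSD matrix, and optimality refers to this class. A graph Laplacian itself has $\|L\|\le2L^*$, so neither (1) nor our bound is informative for it when $s\ll N$. The useful input for graph Fourier analysis is a PSD normalized affinity matrix, as in [8], whose leading eigenvectors are the low frequencies. We do not treat indefinite affinities.

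### 2.3 Related Works

**Table 1.** Bounds of the form $\rho\lambda_{r+1}+{}$additive term, for $L^*=1$. Each holds in expectation or with constant probability. Here $\tau_r=\sum_{j>r}\lambda_j$.

| Source | Sampling | Output rank | $\rho$ | Additive term |
|---|---|---|---|---|
| [12] | uniform | $r$ | $1$ | $O(N/\sqrt s)$ |
| [3, 13] | uniform | $r$ | $\zeta^{1/q}$ | $(1+\zeta^{1/q})N/\sqrt s$ |
| [2, 15], then truncated | uniform | $r$ | $1$ | $O(N\log s/s)$ |
| [7], for $s\gtrsim r\log 2r$ | adaptive | $s$ | $1$ | $O(\tau_r\log(2r)/s)$ |
| **Theorem 1** | uniform | $r$ | $1$ | $(1+\ln r)N/s$ |

#### 2.3.1 Uniform Sampling Methods

The rate $N/\sqrt s$ appears in Kumar et al. [12], and Li et al. [13] obtained a bound of the form (1) without orthogonalization. Orthogonalization through $W$ is due to Fowlkes et al. [8].

The strongest general rate we know follows from Musco and Musco [15], whose theorem gives $\|L-M\|=O(L^*N\log s/s)$. Bhattacharjee, Musco and Rutkowski [2] use this to approximate eigenvectors from $\widetilde O(1/\epsilon)$ columns, and prove a lower bound by hiding one block of ones. For the top Rayleigh quotient alone, Swartworth and Woodruff [16] show that $O(1/\epsilon)$ columns suffice.

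#### 2.3.2 Adaptive Sampling Methods

Our probabilistic argument builds on work on randomly pivoted Cholesky. The recursion for the mean residual comes from [4, 6]. Epperly [5] proves a one-step inequality for traces of convex functions of the residual and derives spectral-norm guarantees.

Fang et al. [7] extend that method to integral operators and obtain the fourth row of Table 1, the closest earlier bound with a logarithm of $r$. It concerns adaptive pivots and the untruncated approximation. Corollary 2 gives a matrix counterpart with rank-$r$ output and a smaller constant.

#### 2.3.3 Truncation and Krylov Methods

Gu [10] converts additive Frobenius bounds into spectral bounds for truncated approximations. Here that route involves the trace of the compressed residual and costs a factor $r$, so we work with its norm instead. Our eigensolver analysis uses the Gaussian estimates of [9, 11] and the Chebyshev filtering of [14, 17].

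## 3 Decomposing: Orthogonalized Nyström Method with a Sharp Error Bound

### 3.1 The Algorithm

**Algorithm 1.** *Input:* $C$, $A$ and $r$. Krylov mode also takes integers $p\ge2$ and $q\ge1$ with $r+p\le s$.

1. In *exact mode*, set $Q=I_s$. In *Krylov mode*, draw a standard Gaussian $\Omega\in\mathbb R^{N\times(r+p)}$, set $Y=B^\top\Omega$, and let $Q$ be an orthonormal basis for the range of $[Y,WY,\dots,W^qY]$.
2. Compute the leading $r$ eigenpairs $(\widetilde\Sigma,U_Z)$ of $Z=Q^\top WQ$, keeping only positive eigenvalues. Set $V=QU_Z$.
3. Return $\widetilde\Sigma$ and $\widetilde U=BV\widetilde\Sigma^{-1/2}$.

Since $V^\top WV=\widetilde\Sigma$, we have $\widetilde U^\top\widetilde U=I$. The approximation is
$$\widetilde L=\widetilde U\widetilde\Sigma\widetilde U^\top=BVV^\top B^\top.$$

Exact mode returns a best rank-$r$ approximation of $M$. It costs $O(Ns^2)$, as does forming the matrix $W$ that [3] takes as input. Krylov mode applies $B$ in factored form and costs $O(qNs(r+p)+s^3)$. The $s^3$ term covers the inverse square root of $A$, which [3] also uses.

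### 3.2 Error Bound of Algorithm 1

**Theorem 1 (Error Bound).** *In exact mode,*
$$\mathbb E\|L-\widetilde L\|\ \le\ \lambda_{r+1}+\frac{1+\ln r}{h}L^*\ \le\ \lambda_{r+1}+(1+\ln r)\frac NsL^*.$$
*Moreover, for every $x\ge L^*/h$,*
$$\Pr\big(\|L-\widetilde L\|\ge\lambda_{r+1}+x\big)\le e^{1-hx/L^*}\sum_{j=1}^r\frac{\lambda_j}{\lambda_j+x}\le r\,e^{1-hx/L^*}.$$

**Theorem 2 (Error Bound with a Randomized Eigensolver).** *In Krylov mode,*
$$\mathbb E\|L-\widetilde L\|\le\rho\,\lambda_{r+1}+\frac{1+\ln r}hL^*,\qquad \rho=\min\Big\{\zeta^{1/q},\ (1+q^{-2})\cosh^2\frac{\ln(5q\zeta)}{2q+1}\Big\}.$$

The proofs are in Appendices A and B. The additive term is smaller than that of (1) by a factor of at least $2\sqrt s/(1+\ln r)>1$. For large $q$, we have $\rho-1=O(\ln^2(q\zeta)/q^2)$, whereas $\zeta^{1/q}-1\ge(\ln\zeta)/q$.

### 3.3 Further Discussion

The same argument controls the computed frequencies and Fourier basis. Let $\widetilde\lambda_j$ be the returned eigenvalues, padded with zeros.

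**Corollary 1 (Eigenvalues and Eigenvectors).** *In exact mode, for $j\le r$, we have $\widetilde\lambda_j\le\lambda_j$ and $\mathbb E(\lambda_j-\widetilde\lambda_j)\le(1+\ln j)L^*/h$. If $\lambda_j>\lambda_{r+1}$, then*
$$\mathbb E\|(I-\widetilde U\widetilde U^\top)U_j\|^2\le\frac{(1+\ln r)L^*}{h(\lambda_j-\lambda_{r+1})}.$$

**Corollary 2 (Adaptive Pivots).** *Fix any $s_0<s$ columns whose Nyström residual has trace $\tau>0$. Draw each remaining column with probability proportional to the current residual diagonal, stopping if the residual vanishes. Then both bounds of Theorem 1 involving $h$ hold with $L^*/h$ replaced by $\tau/(s-s_0)$.*

## 4 Lower Bounding: Limits of Column Sampling

### 4.1 Optimality among All Column Algorithms

**Theorem 3 (Lower Bound).** *For integers $1\le m\le r\le s\le N/2$,*
$$\mathcal E(N,s,r)\ge\Big(1-\frac{7m\ln(m+1)}s-\frac{3r}N\Big)\frac{\ln((m+1)!)}{(m+1)\,h}-2.$$

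The proof, in Appendix C, hides $m$ blocks of ones of different sizes.

**Corollary 3 (Minimax Excess Error).** *Let $r\le s\le N/2$.*

1. *If $s\ge r\ln^2(r+1)$, then $\ln r-12\le h\,\mathcal E\le\ln r+1$.*
2. *If $r\to\infty$ and $r/N\to0$, then $h\,\mathcal E=(1+o(1))\ln r$, uniformly in $s$.*
3. *If $r$ is fixed and $s,N/s\to\infty$, every limit point of $(s/N)\mathcal E$ lies in $\big[\frac{\ln((r+1)!)}{r+1},\,1+\ln r\big]$. This interval is positive and has length less than $2$.*

*Proof.* The upper bounds are Theorem 1. For the lower bounds, use $h\le\ln2$ and
$$\ln(m+1)-1\le\frac{\ln((m+1)!)}{m+1}\le\ln(m+1).$$
In part 1, $m=r$ gives $h\mathcal E\ge\ln(r+1)-1-7-\frac{3}{2\ln2}-2\ln2$. Take $m=\lfloor r/\ln^2r\rfloor$ in part 2 and $m=r$ in part 3. ∎

### 4.2 Necessity of Changing the Eigensolver

The text of [3] describes its randomized step as approximating eigenvectors of $W$, while its pseudocode takes powers of $A$. At fixed $r$ and $p$, the latter choice forces an excess of order $N/\sqrt s$, however large $q$ is.

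**Proposition 1.** *Let $p\ge2$, $s\ge r+p$ and $k=r+p+1$. Let $Q$ be the orthonormal factor in a thin QR decomposition of $A^q\Omega$, where $\Omega\in\mathbb R^{s\times(r+p)}$ is standard Gaussian. There are arbitrarily large PSD matrices $L$ with unit diagonal such that, for all $q\ge1$, every output $\widehat L$ with range in that of $BQ$ satisfies*
$$\mathbb E\|L-\widehat L\|\ge\lambda_{r+1}+\frac N{4k^4\sqrt s}.$$

*Proof.* Put $\alpha=1/(k\sqrt s)$. Let $L$ have $k$ diagonal blocks of ones, of sizes $b_1=\lceil(1+\alpha)b\rceil$ and $b_2=\dots=b_k=b$. Since $\widehat L$ has rank less than $k$, its error is always at least $b=\lambda_{r+1}$.

Let $n_j$ count the samples in block $j$. As $b\to\infty$, the sampled block labels become independent, each with $\chi^2$-divergence at most $\alpha^2/k$ from uniform. By Pinsker's inequality, their limiting joint law is within $(2k^3)^{-1/2}<1/(2k)$ of uniform in total variation. Hence, for large $b$, the event $n_1=\min_jn_j$ has probability at least $1/(2k)$.

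Condition on a sample in this event. If $n_1=0$, the error is at least $b_1$. Otherwise, let $u_j\in\mathbb R^N$ and $v_j\in\mathbb R^s$ be the normalized block indicators, so that
$$A=\sum_jn_jv_jv_j^\top,\qquad B=\sum_j\sqrt{b_j}\,u_jv_j^\top.$$
The matrix $[v_1,\dots,v_k]^\top\Omega$ is standard Gaussian of size $k\times(k-1)$. Thus $Q$ and $A^q\Omega$ have the same range almost surely, and a unit left null vector $g$ of this Gaussian matrix has $\mathbb Eg_1^2=1/k$. The vector $z=\sum_jg_jn_j^{-q}b_j^{-1/2}u_j$ satisfies $z^\top BQ=0$. Therefore
$$\|L-\widehat L\|\ge\frac{z^\top Lz}{\|z\|^2}\ge b+(b_1-b)\frac b{b_1}g_1^2.$$
The expected excess is at least $\alpha b/(2k^2(1+\alpha))$. The claim follows from $N/b\to k+\alpha$ and $(1+\alpha)(k+\alpha)<2k$. ∎

## 5 Conclusion

An orthogonal rank-$r$ decomposition from $s$ uniform columns exceeds the best spectral error by at most $(1+\ln r)L^*N/s$ in expectation. A block Krylov eigensolver preserves this additive term. Over PSD matrices with bounded diagonal, neither adaptive sampling nor another estimator improves the rate or the asymptotic leading constant.

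## Appendix A: Proof of Theorem 1

### A.1 Preliminaries

We use three lemmas, proved in Sections A.3–A.5. Write $\mathbb E_i$ for expectation given the first $i$ steps.

**Lemma 1 (Compressed Residual).** *Let $R_0\succeq R_1\succeq\dots\succeq R_s\succeq0$ be an adapted sequence with $R_0$ deterministic. Suppose $\mathbb E_i(R_i-R_{i+1})\succeq\eta_iR_i^2$ for constants $\eta_i>0$. Fix $U$ with $r$ orthonormal columns, and put $F_i=U^\top R_iU$ and $H=\sum_{i<s}\eta_i$. Then $\mathbb E\|F_s\|\le(1+\ln r)/H$, and for $x\ge1/H$,*
$$\Pr(\|F_s\|\ge x)\le e^{1-Hx}\operatorname{tr}\big[F_0(F_0+xI)^{-1}\big].$$

For symmetric $M\preceq L$, define
$$\varepsilon_\lambda(L,M)=\|\Pi(L-M)\Pi\|,$$
where $\Pi$ projects onto the eigenvectors of $L$ with eigenvalues greater than $\lambda$.

**Lemma 2 (Positive Parts).** *For symmetric $M\preceq L$ and real $\lambda$,*
$$(L-\lambda I)_+\preceq\varepsilon_\lambda(L,M)\,I+2(M-\lambda I)_+.$$

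For $\lambda>0$ and $y\ge0$, put $\psi_\lambda(y)=y(y-\lambda)_+/\lambda$. This is nonincreasing in $\lambda$.

**Lemma 3 (Truncation).** *Let $G=XX^\top$, let $P$ be the orthogonal projector onto a subspace $\mathcal S$, and let $\lambda>0$. Then*
$$\varepsilon:=\varepsilon_\lambda(X^\top X,X^\top PX)=\|(I-P)G_{>\lambda}(I-P)\|.\tag{3}$$
*Let $\mathcal V\subseteq\mathcal S$ be a subspace and $\kappa\ge0$. Suppose every unit vector $a\in\mathcal S\cap\mathcal V^\perp$ satisfies*
$$a^\top Ga\le\lambda,\qquad a^\top\psi_\lambda(PGP)a\le\kappa.$$
*Then:*

*(i) $a^\top\psi_\lambda(G)a\le\varepsilon+2\kappa$ for every such $a$;*

*(ii) $v^\top Gv\le\lambda+\varepsilon+2\kappa$ for every unit $v\perp\mathcal V$. Equivalently, $\|X^\top(I-P_{\mathcal V})X\|\le\lambda+\varepsilon+2\kappa$.*

### A.2 Proof of Theorem 1 and Its Corollaries

*Proof of Theorem 1.* Put $\varepsilon_*=\|U_r^\top(L-M)U_r\|$. We first bound $\varepsilon_*$.

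Reveal the sampled indices in random order. Let $P_i$ project onto the span of the first $i$ sampled columns of $L^{1/2}$, and put $R_i=L^{1/2}(I-P_i)L^{1/2}$. These PSD matrices decrease from $R_0=L$ to $R_s=L-M$. If the next index is $j$, one Gram–Schmidt step gives
$$R_i-R_{i+1}=\frac{R_ie_je_j^\top R_i}{(R_i)_{jj}}.$$
When $(R_i)_{jj}=0$, column $j$ vanishes and the update is zero. This applies to every index already sampled. Since $(R_i)_{jj}\le L^*$,
$$\mathbb E_i(R_i-R_{i+1})\succeq\frac1{(N-i)L^*}\sum_{j=1}^NR_ie_je_j^\top R_i=\frac{R_i^2}{(N-i)L^*}.$$
Lemma 1, with $U=U_r$ and $H=h/L^*$, gives
$$\mathbb E\varepsilon_*\le\frac{1+\ln r}hL^*,\qquad\Pr(\varepsilon_*\ge x)\le e^{1-hx/L^*}\sum_{j\le r}\frac{\lambda_j}{\lambda_j+x}\quad(x\ge L^*/h).\tag{4}$$

Next we convert $\varepsilon_*$ into the output error. Take
$$X=\begin{bmatrix}B^\top\\(L-M)^{1/2}\end{bmatrix},\qquad\mathcal S=\mathbb R^s\oplus0,\qquad\mathcal V=\operatorname{ran}V\oplus0.\tag{5}$$
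Then $X^\top X=L$, $X^\top PX=M$, $X^\top P_{\mathcal V}X=\widetilde L$ and $PGP=W\oplus0$.

Since $M\preceq L$, the space $\mathcal S\cap\mathcal V^\perp$ is spanned by eigenvectors of $W\oplus0$ with eigenvalues at most $\lambda_{r+1}$. For any $\lambda>\lambda_{r+1}$, Lemma 3 therefore applies with $\kappa=0$, and $\varepsilon_\lambda(L,M)\le\varepsilon_*$. Letting $\lambda\downarrow\lambda_{r+1}$ yields
$$\|L-\widetilde L\|\le\lambda_{r+1}+\varepsilon_*.$$
Together with (4), this proves the theorem. ∎

*Proof of Corollary 1.* The min–max principle gives
$$\lambda_j\ge\widetilde\lambda_j\ge\lambda_j-\|U_j^\top(L-M)U_j\|.$$
Apply (4) with $j$ in place of $r$. For the second claim, a unit vector $v\perp\operatorname{ran}\widetilde U$ satisfies $(M-\lambda_{r+1}I)_+v=0$. Lemma 2 then gives $(\lambda_j-\lambda_{r+1})\|U_j^\top v\|^2\le\varepsilon_*$. Maximize over $v$ and use (4). ∎

*Proof of Corollary 2.* For $i\ge s_0$ and $R_i\ne0$, the pivot rule gives
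$$\mathbb E_i(R_i-R_{i+1})=R_i^2/\operatorname{tr}R_i\succeq R_i^2/\tau.$$
Start Lemma 1 at $R_{s_0}\preceq L$, with $H=(s-s_0)/\tau$. The deterministic part of the proof is unchanged. ∎

### A.3 Proof of Lemma 1

We show that, for $0<t\le H$,
$$\mathbb E\operatorname{tr}\big[F_se^{(H-t)F_s}\big]\le\operatorname{tr}g_t(F_0),\qquad g_t(y)=\frac y{1+ty}.\tag{6}$$

*The mean.* Since $UU^\top\preceq I$, we have $U^\top R_i^2U\succeq F_i^2$, and hence
$$\mathbb E_iF_{i+1}\preceq F_i-\eta_iF_i^2.\tag{7}$$
For a bounded random PSD matrix $F$ and $c\ge0$,
$$\mathbb E(F-cF^2)\preceq\mathbb EF-c(\mathbb EF)^2\preceq g_c(\mathbb EF).\tag{8}$$
Each $g_c$ is operator monotone on $[0,\infty)$ [1, Ch. V], and $g_c\circ g_d=g_{c+d}$. With $H_i=\sum_{l<i}\eta_l$, induction gives $\mathbb EF_i\preceq g_{H_i}(F_0)$.

*One step of the potential.* Let $a\ge0$, and let $z$ be a unit eigenvector of $F_{i+1}$ with eigenvalue $\nu$. Jensen's inequality and $F_{i+1}\preceq F_i$ give
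$$z^\top e^{aF_i}z\ge e^{az^\top F_iz}\ge e^{a\nu}.$$
Multiplying by $\nu\ge0$ and summing over an eigenbasis shows that $\operatorname{tr}[F_{i+1}e^{aF_{i+1}}]\le\operatorname{tr}[F_{i+1}e^{aF_i}]$. By (7),
$$\mathbb E_i\operatorname{tr}\big[F_{i+1}e^{aF_{i+1}}\big]\le\operatorname{tr}\big[F_i(I-\eta_iF_i)e^{aF_i}\big].\tag{9}$$

*Iteration.* Choose $j<s$ with $H_j\le t\le H_{j+1}$. For $i>j$, put $\Phi_i=\mathbb E\operatorname{tr}[F_ie^{(H_i-t)F_i}]$. Equation (9) and $1-\eta_iy\le e^{-\eta_iy}$ give $\Phi_s\le\dots\le\Phi_{j+1}$.

For $0\le a\le\eta$ and $y\ge0$,
$$(1-\eta y)e^{ay}=(1-ay)e^{ay}-(\eta-a)ye^{ay}\le1-(\eta-a)y.$$
Use this in (9) with $i=j$ and $a=H_{j+1}-t$, and then apply (8):
$$\Phi_{j+1}\le\mathbb E\operatorname{tr}\big[F_j-(t-H_j)F_j^2\big]\le\operatorname{tr}g_{t-H_j}(\mathbb EF_j)\le\operatorname{tr}g_t(F_0).$$
This proves (6).

*Conclusion.* Markov's inequality in (6), with $t=1/x$, gives the tail bound. For the mean, put $m=\mathbb E\|F_s\|$. We may assume $m\ge1/H$. Taking $t=1/m$ and applying Jensen's inequality to $ye^{(H-t)y}$ gives
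$$me^{Hm-1}\le\operatorname{tr}g_t(F_0)\le r/t=rm.$$
Thus $Hm\le1+\ln r$. ∎

### A.4 Proof of Lemma 2

Put $D=(L-\lambda I)_+$, $K=M-\lambda I$ and $J=D-K$. Then $J\succeq L-M\succeq0$ and $\Pi J\Pi=\Pi(L-M)\Pi$.

Let $\delta$ be the largest eigenvalue of $D-2K_+$, with unit eigenvector $v$. We must show $\delta\le\varepsilon_\lambda(L,M)$, and may assume $\delta>0$. The vector
$$u=Dv=(\delta I+2K_+)v$$
is nonzero and lies in the range of $\Pi$. Also $Jv=(\delta I+|K|)v$. Expanding $(u-\delta v)^\top J(u-\delta v)\ge0$ gives
$$\begin{aligned}u^\top Ju&\ge2\delta u^\top Jv-\delta^2v^\top Jv\\&=\delta\,v^\top(\delta I+4K_+)(\delta I+|K|)v\\&\ge\delta\,v^\top(\delta I+2K_+)^2v=\delta\|u\|^2.\end{aligned}$$
The last inequality holds because $(\delta+4y_+)(\delta+|y|)\ge(\delta+2y_+)^2$ for every real $y$. Since $u^\top Ju\le\varepsilon_\lambda(L,M)\|u\|^2$, the lemma follows. ∎

### A.5 Proof of Lemma 3

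Let $\Pi$ be the spectral projector of $X^\top X$ for $(\lambda,\infty)$. Then $X\Pi X^\top=G_{>\lambda}$, so both sides of (3) equal $\|(I-P)X\Pi\|^2$.

Apply Lemma 2 to $X^\top PX\preceq X^\top X$, and multiply by $PX$ on the left and $X^\top P$ on the right. The identity $Y(Y^\top Y-\lambda I)_+Y^\top=\lambda\psi_\lambda(YY^\top)$, used for $Y=X$ and $Y=PX$, gives
$$\lambda P\psi_\lambda(G)P\preceq\varepsilon\,PGP+2\lambda\psi_\lambda(PGP).$$
Evaluating at $a$ proves (i).

For (ii), split a unit vector $v\perp\mathcal V$ as $v=a+w$, with $a=Pv\in\mathcal S\cap\mathcal V^\perp$ and $w\perp\mathcal S$. For $y>\lambda$ and real $\alpha,\omega$, Cauchy–Schwarz with weights $\lambda/y$ and $1-\lambda/y$ gives
$$(y-\lambda)(\alpha+\omega)^2\le\psi_\lambda(y)\alpha^2+y\omega^2.$$
Sum this in an eigenbasis of $G$ over the eigenvalues greater than $\lambda$. By (i) and (3),
$$v^\top(G-\lambda I)_+v\le a^\top\psi_\lambda(G)a+w^\top G_{>\lambda}w\le(\varepsilon+2\kappa)\|a\|^2+\varepsilon\|w\|^2\le\varepsilon+2\kappa.$$
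Finally, $G\preceq\lambda I+(G-\lambda I)_+$. ∎

## Appendix B: Proof of Theorem 2

### B.1 Preliminaries and Existing Results

Let $\Omega_1\in\mathbb R^{r\times(r+p)}$ and $\Omega_2\in\mathbb R^{(s-r)\times(r+p)}$ be independent standard Gaussian matrices. We use three published estimates.

- For a fixed matrix $D$, $\mathbb E\|\Omega_2D\|^2\le(\|D\|_F+\sqrt{s-r}\,\|D\|)^2$ (the squared Chevet bound [9]).
- $\mathbb E\|\Omega_1^\dagger\|_F^2=r/(p-1)$ [11, Appendix A].
- For $r\ge2$ and $t>0$, $\Pr(\|\Omega_1^\dagger\|\ge t)\le\big(\frac{e\sqrt{r+p}}{(p+1)t}\big)^{p+1}$ [11, Appendix A].

Integrating the third gives $\mathbb E\|\Omega_1^\dagger\|^2\le e^2(r+p)/(p^2-1)$. For $r=1$, this follows from the second. By Minkowski's inequality, $\gamma=\|\Omega_2\Omega_1^\dagger\|$ satisfies
$$\mathbb E\gamma^2\le\frac{p^2}{p^2-1}(\zeta-1)^2\le\frac43(\zeta-1)^2.\tag{10}$$

### B.2 Reduction to a Scalar Bound

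Condition on the sampled columns. Fix $\sigma>\lambda_{r+1}$ and $x\ge1$. Put $\mu=x\sigma$, $k=2q+1$ and $\phi(y)=T_k(\sqrt{y/\sigma})$, where $T_k$ is the Chebyshev polynomial of the first kind.

Take a thin SVD $B=U_B\Lambda^{1/2}O^\top$ with $O\in\mathbb R^{s\times s}$. Split $\Lambda$ into $\Lambda_1,\Lambda_2$ after its $r$ largest entries, and split the Gaussian matrix $U_B^\top\Omega$ correspondingly into $\Omega_1,\Omega_2$. Since $\phi(y)$ is $\sqrt y$ times a polynomial of degree $q$, the space $\mathcal K=\operatorname{ran}Q$ contains the range of $O\phi(\Lambda)U_B^\top\Omega$.

For a unit vector $w\perp\mathcal K$, write $O^\top w=(w_1,w_2)$. Then
$$\Omega_1^\top\phi(\Lambda_1)w_1=-\Omega_2^\top\phi(\Lambda_2)w_2.$$
Almost surely $\Omega_1$ has full row rank. Also $\Lambda_2\preceq\sigma I$, so $\|\phi(\Lambda_2)\|\le1$. Hence $\|\phi(\Lambda_1)w_1\|\le\gamma$.

The function $\cosh(ku)/\cosh^3u$ is nondecreasing for $u\ge0$, since $k\ge3$. Consequently, for $y\ge\mu$,
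$$\max\{y,4\psi_\mu(y)\}\le\frac{y^3}{\mu^2}\le\mu\frac{\phi(y)^2}{\phi(\mu)^2}.$$
With $\beta=\mu\gamma^2/\phi(\mu)^2$, this gives
$$w^\top W_{>\mu}w\le\beta,\qquad w^\top\psi_\mu(W)w\le\beta/4.\tag{11}$$

Apply Lemma 3 with $X=B^\top$, $\mathcal S=\mathcal K$, $\mathcal V=\operatorname{ran}V$ and threshold $\mu$. The discarded eigenvalues of $Q^\top WQ$ are at most $\lambda_{r+1}$, so the hypotheses hold with $\kappa=0$. By (3) and (11), $\varepsilon\le\beta$. Split a unit vector $v\perp\mathcal V$ as $a+w$, with $a\in\mathcal K$ and $w\perp\mathcal K$. Parts (ii) and (i), together with (11), give
$$v^\top Wv\le\mu+\beta,\qquad v^\top\psi_\mu(W)v\le\Big(\sqrt\beta\|a\|+\tfrac12\sqrt\beta\|w\|\Big)^2\le\tfrac54\beta.$$

These inequalities verify the hypotheses of Lemma 3 in the setting (5), with $\lambda=\mu+\beta$ and $\kappa=5\beta/4$. Therefore
$$\|L-\widetilde L\|\le\mu+\tfrac72\beta+\varepsilon_*.$$
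Take expectations using (4) and (10), and let $\sigma\downarrow\lambda_{r+1}$. For every $x\ge1$,
$$\mathbb E\|L-\widetilde L\|\le f(x)\lambda_{r+1}+\frac{1+\ln r}hL^*,\qquad f(x)=x\Big(1+\frac{5(\zeta-1)^2}{T_k(\sqrt x)^2}\Big).$$

### B.3 Choice of the Threshold

For $x=\cosh^2(\ln(5q\zeta)/k)$, we have $T_k(\sqrt x)\ge5q\zeta/2$. Thus $f(x)\le(1+q^{-2})x$, which is the second expression in $\rho$.

For the first expression, note that $s\ge r+p$ implies $\zeta>1+e>3.7$. Take
$$x=\Big(\frac{\zeta+1}2\Big)^{1/q},\qquad u=1-x^{-q}=\frac{\zeta-1}{\zeta+1}.$$
We have $T_k(\sqrt x)=x^{k/2}\Gamma$, where $\Gamma=\sum_j\binom k{2j}(1-1/x)^j$. Hence $f(x)=x+20u^2/\Gamma^2$. Bernoulli's inequality gives $1-1/x\ge u/q$, so
$$\frac\Gamma u\ge2q+1+\frac1u+c_qu,\qquad c_q=\frac{(4q^2-1)(q-1)}{6q}.$$

For $q=1$, this gives $f(x)\le(\zeta+1)/2+5/4\le\zeta$.

For $q\ge2$, we have $c_q\ge5q^2/16$, and therefore $\Gamma/u\ge2q+1+2\sqrt{c_q}\ge3.1q+1$. Since $\zeta^{1/q}-x$ increases with $\zeta$, it suffices to check
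$$\frac{20}{(3.1q+1)^2}\le3.7^{1/q}-2.35^{1/q}.$$
The two sides are separated by $0.39$ when $q=2$, and by $0.2$ when $q=3$. For $q\ge4$, the left side is less than $0.45/q$, while the right side is at least $\ln(3.7/2.35)/q>0.45/q$. Thus $f(x)\le\zeta^{1/q}$ in every case. ∎

## Appendix C: Proof of Theorem 3

### C.1 The Input Distribution

Put $\theta=m\ln(m+1)/s$. Since $\mathcal E\ge0$, we may assume $7\theta+3r/N<1$. Define
$$b_j=\Big\lfloor\frac{(1-4\theta)\ln(j+1)}h\Big\rfloor\quad(0\le j\le m),\qquad b=\sum_jb_j\le\theta N.$$
Choose disjoint index sets $\mathcal B_1,\dots,\mathcal B_m$ of sizes $b_1,\dots,b_m$ uniformly at random. Set $L_{il}=1$ if $i=l$ or if $i,l$ lie in the same set, and $L_{il}=0$ otherwise. Then $L$ is PSD, has unit diagonal, and satisfies $\lambda_{r+1}\le1$.

It suffices to bound the average error of a deterministic algorithm on this distribution. We strengthen each query so that, if the index lies in $\mathcal B_j$, both $j$ and $\mathcal B_j$ are revealed.

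Call an index *unresolved* if it has not been queried and lies in no revealed set. All other columns are known, so we may assume the algorithm makes exactly $s$ queries, each to an unresolved index. After $i$ queries, at least $N-i-b$ indices are unresolved. Given the history, the unrevealed sets are uniformly distributed among them.

### C.2 A Large Block Is Missed

Query $i+1$ reveals a given unrevealed set $\mathcal B_j$ with conditional probability at most $\beta_{j,i}=b_j/(N-i-b)$. Put
$$f_{j,i}=1-\prod_{l=i}^{s-1}(1-\beta_{j,l}).$$
We claim that, after any history of length $i$, the probability of eventually revealing all sets in a given unrevealed family $\mathcal J$ is at most $\prod_{j\in\mathcal J}f_{j,i}$.

The claim holds for $i=s$. One query reveals at most one set, so by backward induction the probability is at most
$$\prod_{j\in\mathcal J}f_{j,i+1}+\sum_{j\in\mathcal J}\beta_{j,i}(1-f_{j,i+1})\prod_{l\in\mathcal J\setminus\{j\}}f_{l,i+1}\le\prod_{j\in\mathcal J}\big(f_{j,i+1}+\beta_{j,i}(1-f_{j,i+1})\big).$$
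The last product equals $\prod_{j\in\mathcal J}f_{j,i}$, proving the claim.

Since $b+b_j\le2\theta N\le4\theta(N-i)$,
$$-\ln(1-\beta_{j,i})\le\frac{b_j}{N-i-b-b_j}\le\frac{b_j}{(1-4\theta)(N-i)}.$$
Summing over $i$ gives $f_{j,0}\le j/(j+1)$.

Let $j_*$ be the largest label never revealed, or $0$ if there is none. Then
$$\Pr(j_*<j)\le\prod_{l=j}^m\frac l{l+1}=\frac j{m+1}.$$
Thus $j_*$ stochastically dominates the uniform law on $\{0,\dots,m\}$. Since $b_j$ is nondecreasing,
$$\mathbb Eb_{j_*}\ge(1-4\theta)\frac{\ln((m+1)!)}{(m+1)h}-1.\tag{12}$$

### C.3 A Missed Block Cannot Be Guessed

Condition on the full history, which determines $\widehat L$ and $j_*$. Suppose $c=b_{j_*}\ge1$. The set $\mathcal B_{j_*}$ is a uniform $c$-subset of the $n$ unresolved indices, where $n\ge N-s-b\ge N/3$. Its normalized indicator $z$ satisfies
$$Lz=cz,\qquad\mathbb Ezz^\top\preceq\frac1nI+\frac c{n^2}\mathbf 1\mathbf 1^\top,$$
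where $\mathbf 1$ is the indicator of the unresolved indices.

Let $P$ project onto the range of $\widehat L$, which has dimension at most $r$. Then
$$\|L-\widehat L\|\ge z^\top(I-P)(L-\widehat L)z=c\,(1-z^\top Pz),$$
and
$$\mathbb Ez^\top Pz\le\frac{r+c}n\le\frac{3r}N+3\theta.$$
Averaging over histories gives $\mathbb E\|L-\widehat L\|\ge(1-3\theta-3r/N)\,\mathbb Eb_{j_*}$. Substituting (12) and subtracting $\lambda_{r+1}\le1$ proves the theorem. ∎
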